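# Policy learning without overlap: a short proof of the generalized empirical Bernstein's inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Ren, Yang and Wang proved a uniform, self-normalized error bound for inverse-propensity-weighted estimates of policy values. Their setting has i.i.d. contexts, finitely many actions, bounded rewards, known propensities and a policy class of finite Natarajan dimension. We give a short, self-contained proof that covers batched and adaptively collected data together. The unbounded weights are handled by one scalar martingale lemma, which needs a bound only on the first absolute moment of the martingale. The proof uses no tree symmetrization, truncation or peeling. It also gives smaller constants and shows that the higher-order term in the confidence radius can be omitted. For classes with at least two policies, it removes the lower bound on propensities and the extra factor $(\log T)^{\alpha/2}$ from the adaptive theorem.

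## 1 Introduction

In offline policy learning, one selects a decision rule from a class $\Pi$ using logged contexts, actions and rewards $\{(X_t,A_t,Y_t)\}_{t=1}^T$. The log may be *batched*, meaning that a fixed rule chose the actions, or *adaptively collected*, meaning that the rule changed in response to past outcomes. In both cases some actions may have had very small probability, and the values of policies that use them are then hard to estimate.

Jin, Ren, Yang and Wang (2022), henceforth JRYW, address this by maximizing a lower confidence bound (LCB) on the policy value. Their main theorem makes these bounds valid simultaneously over $\Pi$. This paper gives a simpler proof of that theorem.

### 1.1 The theorem of Jin, Ren, Yang and Wang

Let $Q(\pi)$ be the value of a policy, $\widehat Q(\pi)$ its augmented inverse-propensity-weighted (AIPW) estimate, and $V=\max\{V_{\rm s},V_{\rm p},V_{\rm h}\}$ the uncertainty measure defined in Section 3. For $K\ge2$ actions and a class of Natarajan dimension $d<\infty$, put
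$$L=d\log(TK^2)+\log(16/\delta).$$
In the model of Section 2, the theorem says that with probability at least $1-\delta$,
$$|\widehat Q(\pi)-Q(\pi)|\le\beta V(\pi)\ \text{ for all }\pi\in\Pi,\qquad Q(\pi^*)-Q(\widehat\pi)\le2\beta V(\pi^*).\tag{1}$$
Here $\pi^*$ maximizes $Q$ and $\widehat\pi$ maximizes $\widehat Q-\beta V$. We quote the conditions on $\beta$ from Jin's seminar presentation of the work.

- **Batched data:** $\beta\ge10\sqrt{2L}$.
- **Adaptively collected data:** $\beta\ge67(\log T)^{\alpha/2}\sqrt L$, provided that $\delta<\exp(-1)$ and all propensities are at least $\exp\{-(\log T)^\alpha\}$ for some $\alpha>0$.

### 1.2 Preview of contributions

(i) We prove (1) for both kinds of data by one argument. Once the contexts are fixed, $\Pi$ produces at most $(TK^2)^d$ action sequences. We apply a scalar inequality (Lemma 5.1) to each sequence and take a union bound. What remains is a bounded i.i.d. average that contains no propensities.

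(ii) Standard self-normalized bounds depend on how large the normalizer can be, and controlling this calls for a lower bound on the propensities. On the event of a large deviation, however, the normalizer is smaller than the absolute value of the martingale. It therefore suffices to control the martingale's first absolute moment. That moment is at most $2T$ for any propensities, because an importance weight has mean at most one.

(iii) The argument gives more than (1). The term $V_{\rm h}$ is not needed, and the constants $10$ and $67$ become $3$ and $7$. If $d\ge1$, then $\beta=5\sqrt L$ is valid for adaptively collected data with no lower bound on the propensities.

## 2 Background

### 2.1 Data collecting process

Let $\mathcal X$ be the context space and $\mathcal A$ a set of $K\ge2$ actions. Write $\mathcal H_t=(X_s,A_s,Y_s)_{s<t}$ for the history. We work in the model of JRYW.

**Assumption 2.1.** For each $t\le T$:

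(a) $X_t$ has law $P_X$ and is independent of $\mathcal H_t$;

(b) $\mathbb P(A_t=a\mid X_t,\mathcal H_t)=e_t(X_t,a\mid\mathcal H_t)$ for a known function $e_t$;

(c) $Y_t\in[0,1]$ and $\mathbb E[Y_t\mid X_t,A_t,\mathcal H_t]=\mu(X_t,A_t)$, where $\mu:\mathcal X\times\mathcal A\to[0,1]$.

The data are batched if $e_t(x,a\mid\mathcal H_t)=e(x,a)$ for a fixed function $e$.

### 2.2 Policy learning and the performance metric

A policy is a map $\pi:\mathcal X\to\mathcal A$, with value $Q(\pi)=\mathbb E[\mu(X,\pi(X))]$ for $X\sim P_X$. Its suboptimality is $\mathcal L(\pi)=Q(\pi^*)-Q(\pi)$, where $\pi^*$ maximizes $Q$ over $\Pi$. As usual, suprema over $\Pi$ are taken to be measurable, and maximizers are assumed to exist when we refer to them.

### 2.3 Policy class complexity

A class of $\mathcal A$-valued functions *shatters* a finite set if one can attach two distinct actions to each point so that every choice between them, point by point, is realized by a member of the class. The *Natarajan dimension* is the largest size of a shattered set.

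We assume that $\Pi$ has dimension $d<\infty$. Note that $d\ge1$ whenever $\Pi$ contains two policies. The classical counting bound of Natarajan (1989) states that for all $x_1,\dots,x_T$,
$$\big|\{(\pi(x_1),\dots,\pi(x_T)):\pi\in\Pi\}\big|\le N:=(TK^2)^d.\tag{2}$$
Appendix A includes its short proof.

### 2.4 Related work

*Policy learning with a policy class.* The proof in JRYW is the only proof of (1) that we know of. It combines tree symmetrization (Rakhlin et al., 2015) with the theory of self-normalized processes. Zhan et al. (2021) and Bibaut et al. (2021) treated adaptive data earlier, under deterministic lower bounds on the propensities. Splitting the error into a martingale term and a context term, and conditioning on the contexts in order to use (2), are ideas we recall from JRYW and do not claim. Our simplification is in the martingale term, which we bound without symmetrizing it.

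*Self-normalized inequalities.* The exponential inequality in Lemma 5.1 is due to Delyon (2009, Proposition 12); see also Bercu and Touati (2008, 2019). The Gaussian mixture followed by Cauchy–Schwarz comes from de la Peña, Klass and Lai (2004, Theorem 2.1), the closest predecessor of our lemma. Their bound involves the mean of the normalizer, and our modification is to use the first absolute moment of the martingale instead. Chen et al. (2026) establish a related phenomenon: scale-invariant $O(\log T)$ bounds for one-dimensional self-normalized martingales with unrestricted covariates.

*Other pessimistic methods.* Gabbianelli et al. (2023), Sakhi et al. (2024) and Ryu et al. (2025) avoid uniform overlap by using different estimators or confidence bounds. Girard et al. (2025) treat adaptive data with clipped weights, using chaining and peeling. Wan et al. (2026) study risk functionals for batched data, with radii that involve all the squared inverse propensities or the smallest propensity along the sample. These results concern different statistics from those in (1).

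## 3 Pessimistic policy learning

We recall the LCBs of JRYW. Let $\widehat\mu_t:\mathcal X\times\mathcal A\to[0,1]$ be any function determined by $\mathcal H_t$. The choice $\widehat\mu_t\equiv0$ gives plain inverse propensity weighting. For a policy $\pi$, abbreviate
$$p_t=e_t(X_t,\pi(X_t)\mid\mathcal H_t),\qquad I_t=\mathbb 1\{A_t=\pi(X_t)\},\qquad Z_t=\frac{I_t}{p_t}\big(Y_t-\widehat\mu_t(X_t,\pi(X_t))\big),$$
with $Z_t=0$ when $p_t=0$. The AIPW estimate is
$$\widehat Q(\pi)=\frac1T\sum_{t=1}^T\big\{\widehat\mu_t(X_t,\pi(X_t))+Z_t\big\}.$$
The three components of $V=\max\{V_{\rm s},V_{\rm p},V_{\rm h}\}$ are
$$V_{\rm s}(\pi)=\frac1T\Big(\sum_t\frac{I_t}{p_t^2}\Big)^{1/2},\qquad V_{\rm p}(\pi)=\frac1T\Big(\sum_t\frac1{p_t}\Big)^{1/2},\qquad V_{\rm h}(\pi)=\frac1T\Big(\sum_t\frac1{p_t^3}\Big)^{1/4}.$$
All three are set to $+\infty$ if some $p_t$ is zero. The learned policy is $\widehat\pi\in\operatorname{argmax}_{\pi\in\Pi}\{\widehat Q(\pi)-\beta V(\pi)\}$.

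We work with the smaller quantity $V_\circ=\max\{V_{\rm s},V_{\rm p}\}$. Since $p_t\le1$,
$$T^{-1/2}\le V_{\rm p}(\pi)\le V_\circ(\pi)\le V(\pi).\tag{3}$$

## 4 Generalized empirical Bernstein's inequality

**Theorem 4.1.** *Suppose Assumption 2.1 holds and $\Pi$ has Natarajan dimension $d<\infty$. Fix $\delta\in(0,1)$, and choose $\rho$ according to any case that applies:*

*(a) $\rho=1$, for batched data;*

*(b) $\rho=1/\eta$, if almost surely all propensities are at least a constant $\eta>0$;*

*(c) $\rho=4T$, with no further assumption.*

*Let $\ell=d\log(TK^2)+\log(3/\delta)+\frac14\log\rho$ and $\beta\ge3\sqrt{2\ell}$. Then, with probability at least $1-\delta$,*
$$|\widehat Q(\pi)-Q(\pi)|\le\beta V_\circ(\pi)\ \text{ for all }\pi\in\Pi,\qquad\mathcal L(\widehat\pi)\le2\beta V(\pi^*).\tag{4}$$

By (3), conclusion (4) implies (1). We now check that the theorem covers every $\beta$ allowed in Section 1.1. Its assumptions remain in force throughout this section.

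### 4.1 Batched data

**Corollary 4.2.** *For batched data, (4) holds with probability at least $1-\delta$ whenever $\beta\ge3\sqrt{2L}$.*

*Proof.* In case (a), $\ell\le L$. ∎

### 4.2 Adaptively collected data

**Corollary 4.3.** *For adaptively collected data, (4) holds with probability at least $1-\delta$ under either of the following conditions:*

*(i) all propensities are at least $\exp\{-(\log T)^\alpha\}$, and $\beta\ge7(\log T)^{\alpha/2}\sqrt L$;*

*(ii) $d\ge1$ and $\beta\ge5\sqrt L$.*

*Proof.* For (i), put $b=(\log T)^\alpha$. Some propensity is at most $1/2$, so $b\ge\log2>1/2$. As $L\ge1$, case (b) gives $\ell\le L+b/4\le9bL/4$, and hence $18\ell\le49bL$.

For (ii), $4T\le TK^2$. So case (c) gives $\ell\le5L/4$, and hence $18\ell\le25L$. ∎

Appendix B derives explicit learning rates when the optimal policy has overlap.

## 5 Proof of the main theorem

### 5.1 A self-normalized bound from a first moment

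**Lemma 5.1.** *Let $Z_1,\dots,Z_T$ be integrable random variables adapted to a filtration $(\mathcal F_t)_{t=0}^T$. Put $m_t=\mathbb E[Z_t\mid\mathcal F_{t-1}]$ and $v_t=\mathbb E[Z_t^2\mid\mathcal F_{t-1}]$, and suppose $v_t<\infty$ almost surely. For a constant $y>0$, let*
$$M=\sum_t(Z_t-m_t),\qquad B=\max\Big\{y^2,\ \sum_tZ_t^2,\ \sum_tv_t\Big\}^{1/2}.$$
*Then for every $u\ge\sqrt2$,*
$$\mathbb P(|M|\ge uB)\le\big(\mathbb E|M|/y\big)^{1/2}\exp(-u^2/8).$$

*Proof.* For all real $z$,
$$\exp(z-z^2/6)\le1+z+z^2/3.$$
Indeed, the right side is positive, and $\log(1+z+z^2/3)-z+z^2/6$ vanishes at $0$ and has derivative $z^3/(9+9z+3z^2)$, which has the sign of $z$. Hence, for every real $\lambda$,
$$\mathbb E\big[\exp(\lambda Z_t-\lambda^2Z_t^2/6)\mid\mathcal F_{t-1}\big]\le1+\lambda m_t+\lambda^2v_t/3\le\exp(\lambda m_t+\lambda^2v_t/3).$$
Each factor $\exp\{\lambda(Z_t-m_t)-\lambda^2Z_t^2/6-\lambda^2v_t/3\}$ thus has conditional mean at most one. Multiplying over $t$ and using $\frac16+\frac13=\frac12$ gives
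$$\mathbb E\exp(\lambda M-\lambda^2B^2/2)\le1.$$
Average this over $\lambda\sim\mathcal N(0,y^{-2})$. By Tonelli's theorem,
$$\mathbb EG\le1,\qquad\text{where }\ G=\frac y{\sqrt{B^2+y^2}}\exp\Big\{\frac{M^2}{2(B^2+y^2)}\Big\}.$$
On the event $|M|\ge uB$, the inequality $y\le B$ gives $M^2/(B^2+y^2)\ge u^2/2\ge1$. On this event, therefore, $G|M|/y\ge\exp(u^2/4)$. The Markov and Cauchy–Schwarz inequalities now yield
$$\mathbb P(|M|\ge uB)\le\exp(-u^2/8)\,\mathbb E\sqrt{G|M|/y}\le\exp(-u^2/8)\big(\mathbb E|M|/y\big)^{1/2}.\qquad∎$$

### 5.2 The context term

The next lemma is the textbook symmetrization bound for bounded i.i.d. variables, which goes back to Vapnik and Chervonenkis (1971).

**Lemma 5.2.** *Let $S(\pi)=\sum_t\{\mu(X_t,\pi(X_t))-Q(\pi)\}$. For every $s>0$,*
$$\mathbb P\Big(\sup_{\pi\in\Pi}|S(\pi)|>s\sqrt T\Big)\le2N\exp(-s^2/2).$$

*Proof.* Put $f_\pi(x)=\mu(x,\pi(x))-\frac12$, so that $|f_\pi|\le\frac12$. Let $(X_t')$ be an independent copy of the contexts and $(\sigma_t)$ independent uniform signs. For real $\lambda$,
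$$\begin{aligned}\mathbb E\sup_\pi\exp\{\lambda S(\pi)\}&\le\mathbb E\sup_\pi\exp\Big\{\lambda\sum_t\sigma_t\big(f_\pi(X_t)-f_\pi(X'_t)\big)\Big\}\\&\le\mathbb E\sup_\pi\exp\Big\{2\lambda\sum_t\sigma_tf_\pi(X_t)\Big\}\le N\exp(T\lambda^2/2).\end{aligned}$$
The first step uses Jensen's inequality and the symmetry of each pair $(X_t,X'_t)$. The second uses $\exp(a+b)\le\frac12\{\exp(2a)+\exp(2b)\}$. For the third, fix the contexts, bound the supremum by a sum over the at most $N$ action sequences in (2), and use $\cosh z\le\exp(z^2/2)$. Markov's inequality with $\lambda=\pm s/\sqrt T$ finishes the proof. ∎

### 5.3 Proof of Theorem 4.1

**Step 1: fix the contexts.** Write $\mathbb P_x$ and $\mathbb E_x$ for probability and expectation given $(X_1,\dots,X_T)=x$, and let $\mathcal F_t=\sigma(\mathcal H_{t+1})$. By Assumption 2.1(a), the contexts after time $t$ are jointly independent of $\mathcal H_{t+1}$. Conditioning on them therefore leaves the law of $(A_t,Y_t)$ given $(X_t,\mathcal H_t)$ unchanged.

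Fix $\pi$ and take $Z_t$ from Section 3. Define $m_t$, $v_t$ and $M=M(\pi)$ as in Lemma 5.1, under $\mathbb P_x$. If $p_t=0$, then $Z_t=m_t=v_t=0$. Otherwise $|Z_t|\le I_t/p_t$ and $I_t$ has conditional mean $p_t$, so
$$m_t=(\mu-\widehat\mu_t)(X_t,\pi(X_t)),\qquad v_t\le1/p_t,\qquad\mathbb E_x\big[|Z_t|\mid\mathcal F_{t-1}\big]\le1.$$
On the event $V_\circ(\pi)<\infty$, it follows that
$$T\{\widehat Q(\pi)-Q(\pi)\}=M(\pi)+S(\pi),\qquad\max\Big\{\sum_tZ_t^2,\ \sum_tv_t\Big\}\le T^2V_\circ(\pi)^2.\tag{5}$$

**Step 2: bound the first moment.** In each case we choose $y\le TV_{\rm p}(\pi)$, constant under $\mathbb P_x$, such that $\mathbb E_x|M|\le y\sqrt\rho$.

(a) For batched data, $V_{\rm p}(\pi)$ is determined by $x$. If it is infinite, there is nothing to prove for $\pi$. Otherwise take $y=TV_{\rm p}(\pi)$. Orthogonality of martingale increments gives $\mathbb E_xM^2\le\sum_t\mathbb E_xv_t\le y^2$.

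(b) Take $y=\sqrt T$. In the same way, $\mathbb E_xM^2\le T/\eta=y^2\rho$.

(c) Take $y=\sqrt T$. Then $\mathbb E_x|M|\le2\sum_t\mathbb E_x|Z_t|\le2T=y\sqrt\rho$.

**Step 3: take a union bound.** By (5) and the choice of $y$, we have $B\le TV_\circ(\pi)$. Lemma 5.1 with $u=2\sqrt{2\ell}\ge\sqrt2$ gives
$$\mathbb P_x\Big(|M(\pi)|>2\sqrt{2\ell}\;TV_\circ(\pi)\Big)\le\rho^{1/4}\exp(-\ell)=\frac\delta{3N}.$$
This event depends on $\pi$ only through $(\pi(x_1),\dots,\pi(x_T))$. By (2), its union over $\Pi$ has $\mathbb P_x$-probability at most $\delta/3$. Averaging over $x$ gives the same bound under $\mathbb P$.

Next, apply Lemma 5.2 with $s=\sqrt{2\ell}$. Since $\rho\ge1$, outside an event of probability at most $2\delta/3$ we have, by (3),
$$|S(\pi)|\le\sqrt{2\ell T}\le\sqrt{2\ell}\;TV_\circ(\pi)\quad\text{for all }\pi\in\Pi.$$
Adding the two bounds in (5) proves the first part of (4) when $V_\circ(\pi)$ is finite. It is trivial when $V_\circ(\pi)$ is infinite.

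The second part is the pessimism argument of JRYW. We may assume $V(\pi^*)<\infty$. On the same event, because $V_\circ\le V$,
$$Q(\widehat\pi)\ge\widehat Q(\widehat\pi)-\beta V(\widehat\pi)\ge\widehat Q(\pi^*)-\beta V(\pi^*)\ge Q(\pi^*)-2\beta V(\pi^*).\qquad∎$$

## 6 Discussion

The proof explains the form of the confidence radius. The terms $V_{\rm s}$ and $V_{\rm p}$ bound the observed and predictable sums of squares in Delyon's inequality. Nothing in the argument corresponds to $V_{\rm h}$. Indeed, the last display applies equally to the maximizer of $\widehat Q-\beta V_\circ$, whose suboptimality is at most $2\beta V_\circ(\pi^*)$ on the same event.

Batched and adaptive data are distinguished only in Step 2. For batched data, the contexts determine the scale of the martingale. For adaptive data they need not, and the cost is at most an additive $\frac14\log(4T)$ in $\ell$. We have not optimized this term or the constants.

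## Appendix A. Proof of the counting bound (2)

This is the standard induction. Put $c=\binom K2$. We show that a set $F\subseteq\mathcal A^m$ of Natarajan dimension at most $d$ satisfies $|F|\le(1+cm)^d$. If $m=0$ or $d=0$, then $|F|\le1$.

Otherwise, let $F'$ be the projection of $F$ onto the first $m-1$ coordinates. For each unordered pair of distinct actions, let $F_{ab}=\{g\in F':(g,a),(g,b)\in F\}$. An element of $F'$ with $k$ extensions lies in $\binom k2$ of these sets, and $k\le1+\binom k2$. Thus
$$|F|\le|F'|+\sum_{\{a,b\}}|F_{ab}|.$$
If $F_{ab}$ shatters a set of coordinates, then $F$ shatters that set together with coordinate $m$. So each nonempty $F_{ab}$ has dimension at most $d-1$. By induction on $m$,
$$|F|\le\{1+c(m-1)\}^d+c\{1+c(m-1)\}^{d-1}\le(1+cm)^d.$$
The set in (2) has dimension at most $d$, and $1+cT\le TK^2$. ∎

## Appendix B. Explicit rates

**Corollary B.1.** *In the setting of Theorem 4.1, suppose $e_t(X_t,\pi^*(X_t)\mid\mathcal H_t)\ge\eta_*$ almost surely for all $t\le T$, where $\eta_*>0$ is a constant. Then, with probability at least $1-2\delta$,*
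$$\mathcal L(\widehat\pi)\le2\beta\sqrt{3/(\eta_*T)}.$$

*Proof.* Put $n=\eta_*T$. If $n<\ell$, the bound exceeds one and holds trivially. So assume $n\ge\ell\ge\max\{1,\log(1/\delta)\}$, and evaluate all quantities at $\pi^*$. Then $V_{\rm p}\le n^{-1/2}$ and $V_{\rm h}\le n^{-3/4}\le n^{-1/2}$.

The summands of $U=\sum_t\eta_*I_t/p_t$ lie in $[0,1]$ and have conditional mean $\eta_*$ given the past. Since $\exp(z)\le1+2z$ on $[0,1]$, we get $\mathbb E\exp(U)\le\exp(2n)$. Hence $\mathbb P(U>3n)\le\exp(-n)\le\delta$. When $U\le3n$, we have $V_{\rm s}^2\le U/n^2\le3/n$. Now apply (4). ∎

A constant $\eta_*$ gives the $T^{-1/2}$ rate of JRYW, up to logarithmic factors. If the optimal action has propensity at least $\bar c\,t^{-\gamma}$ at time $t$, with $\bar c,\gamma>0$, then $\eta_*=\bar c\,T^{-\gamma}$ gives their $T^{-(1-\gamma)/2}$ rate in the same sense.

## References

- Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* 18, 1848–1869.
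- Bercu, B. and Touati, T. (2019). New insights on concentration inequalities for self-normalized martingales. *Electron. Commun. Probab.* 24, no. 63.
- Bibaut, A., Chambaz, A., Dimakopoulou, M., Kallus, N. and van der Laan, M. (2021). Risk minimization from adaptively collected data: guarantees for supervised and policy learning. arXiv:2106.01723.
- Chen, F., Qian, J., Rakhlin, A. and Zhivotovskiy, N. (2026). Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628.
- de la Peña, V. H., Klass, M. J. and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* 32, 1902–1933.
- Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.* 14, 752–779.
- Gabbianelli, G., Neu, G. and Papini, M. (2023). Importance-weighted offline learning done right. arXiv:2309.15771.
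- Girard, S., Bibaut, A., Vie, J.-J., Gretton, A., Kallus, N. and Zenati, H. (2025). Fast best-in-class regret for contextual bandits. arXiv:2510.15483.
- Jin, Y., Ren, Z., Yang, Z. and Wang, Z. (2022). Policy learning "without" overlap: pessimism and generalized empirical Bernstein's inequality. arXiv:2212.09900. Also Y. Jin, slides of the same title, Data Driven Decision Making Seminar.
- Natarajan, B. K. (1989). On learning sets and functions. *Machine Learning* 4, 67–97.
- Rakhlin, A., Sridharan, K. and Tewari, A. (2015). Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields* 161, 111–153.
- Ryu, J. J., Kwon, J., Koppe, B. and Jun, K.-S. (2025). Improved offline contextual bandits with second-order bounds: betting and freezing. arXiv:2502.10826.
- Sakhi, O., Aouali, I., Alquier, P. and Chopin, N. (2024). Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. arXiv:2405.14335.
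- Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 264–280.
- Wan, Y., Li, Y. and Wu, X. (2026). Pessimistic risk-aware policy learning in contextual bandits. arXiv:2605.15620.
- Zhan, R., Ren, Z., Athey, S. and Zhou, Z. (2021). Policy learning with adaptively collected data. arXiv:2105.02344.
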